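# On the Comparison Designs That Identify Multi-Objective Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what pairwise comparisons reveal about a $d$-dimensional utility when the expert may answer that two trajectories are *incomparable*. Drago et al. (2026) conjectured that such four-outcome feedback can identify only boundedly many objectives. We show that the limit is set by the graph of compared pairs instead. Our results cover every rationality model whose probability of weak preference is positive, analytic, monotone, and vanishes when one objective is infinitely worse. For each such model, comparisons among $2d-1$ trajectories identify almost every utility up to the labels, units, and origins of the objectives, with no features. The number $2d-1$ is optimal for this class. Identification also holds on every $O(d\log d)$-connected graph, and on a random graph as soon as its minimum degree reaches $d$. Each unknown parameter of the model raises these thresholds by at most one. If the utilities have a density, the model may be entirely unknown. As a consequence, the whole Pareto front is identified, and for a known model it is estimated at rate $N^{-1/2}$.

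## 1 Introduction

In *preference-based reinforcement learning* (PbRL; Wirth et al., 2017), the reward is inferred from an expert's comparisons of trajectories. With one objective, it is classical what such data can reveal. Under the *Bradley–Terry* model (BT; Bradley and Terry, 1952), the utilities are determined up to a translation exactly when the graph of compared pairs is connected (see Zermelo, 1929; Ford, 1957). The same is true for any known, strictly increasing link.

Drago et al. (2026) introduced the multi-objective counterpart, *comparison-based reinforcement learning* (CbRL). There, utilities are vectors in $\mathbb R^d$, and the expert may report indifference or incomparability as well as a preference. They analyze a *multi-objective Bradley–Terry* (MOBT) model with linear utilities. For $d\ge3$, it determines the objectives only up to a continuum of rotations, and their guarantees cover only part of the Pareto front. They conjecture that four outcomes impose an intrinsic bound on the number of objectives that can be identified up to relabeling.

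Behind the conjecture is a basic question: *can overall judgments separate the objectives, and which comparisons are needed?* If they cannot, one must request per-objective labels (Dai et al., 2024) or supply scalarization weights (Mu et al., 2025). An answer for a single convenient model would say little, since the noise of a human expert is unknown. We answer for a nonparametric class of models that allows correlated, non-Gaussian noise. Table 1 summarizes the result.

| | One objective | $d$ objectives |
|---|---|---|
| Trajectories | $2$ | $2d-1$ (optimal) |
| Pairs among $n$ trajectories | $n-1$ | between $(d-1)(n-1)$ and $dn$ |
| General graph | connected | $O(d\log d)$-connected |
| Random graph | minimum degree $1$ | minimum degree $d$ (optimal) |

*Table 1: What identifies the utilities under every known model of our class.*

**Original Contributions.**

- In Section 2, we define *Pareto models*. In every dimension, the class contains models meeting all the desiderata of Drago et al. (Proposition 1).
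- In Sections 3.1 and 3.2, we give designs that identify all $d$ objectives under every Pareto model (Theorem 1), together with lower bounds (Theorem 2). This disproves the conjecture.
- In Sections 3.3 and 3.4, we treat a completely unknown Pareto model (Theorem 3) and give a two-sided guarantee on the Pareto front (Theorem 4).

Appendix A discusses related works and the ideas we borrow. The proofs are in Appendices B and C.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, and $\sigma$ for the sigmoid. Vector inequalities are coordinate-wise and logarithms are natural. "Almost every" (a.e.) refers to Lebesgue measure unless another measure is named. A *scaled permutation* is the product of a permutation matrix and a positive diagonal matrix.

## 2 Framework for Identifiability

This section defines the class of experts and the notion of identification.

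**Comparison Feedback.** Each trajectory $\tau$ has a utility $u(\tau)\in\mathbb R^d$. Given $(\tau,\tau')$, the expert reports direct preference ($\succ$), inverse preference ($\prec$), indifference ($\sim$), or incomparability ($\parallel$). The label has distribution $f(\cdot\mid\delta)$, where $\delta=u(\tau)-u(\tau')$ and $f$ is the *rationality model*. We denote the probability of a *weak preference* by
$$g(\delta):=f(\succ\mid\delta)+f(\sim\mid\delta),$$
and define $g'$ and $g_\vartheta$ in the same way from models $f'$ and $f_\vartheta$. A model is *symmetric* if replacing $\delta$ by $-\delta$ only exchanges $\succ$ and $\prec$.

**Definition 1 (Pareto Model).** A rationality model is a *Pareto model* of dimension $d$ if:

- **(Regularity)** $g$ is positive and real-analytic on $\mathbb R^d$;
- **(Monotonicity)** $g$ is non-decreasing in each coordinate;
- **(Veto)** $\sup\{g(\delta):\min_i\delta_i\le-t\}\to0$ as $t\to\infty$.

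The last two conditions are stochastic forms of Pareto dominance. Improving an objective never hurts, and no gain compensates for an arbitrarily large loss.

For example, let the expert perceive $\delta+\zeta$ and hold tolerances $t\in\mathbb R^d_{>0}$. The expert weakly prefers $\tau$ if $\delta+\zeta\ge-t$, and weakly prefers $\tau'$ if $\delta+\zeta\le t$. Monotonicity and veto hold for every law of the noise $\zeta$. Regularity holds whenever $\zeta$ is an arbitrary random vector plus an independent non-degenerate Gaussian, however small.

Drago et al. formulate three desiderata:

- *Compliance in the limits.* The unique most likely label is $\sim$ at the origin, $\succ$ and $\prec$ at infinity along $\mathbf 1$ and $-\mathbf 1$, and $\parallel$ at infinity along the other sign vectors.
- *Symmetry*, as defined above.
- *Dominance compliance.* If $\delta\ge0$ and $\delta\ne0$, then $\succ$ is more likely than both $\prec$ and $\parallel$, and symmetrically for $\delta\le0$.

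MOBT can meet all three only for $d\le3$. Pareto models have no such restriction.

**Proposition 1 (Compliance in Every Dimension).** *Let $g:\mathbb R^d\to(0,1]$ satisfy Definition 1, with $g(0)>1/2$ and $g(t\mathbf 1)\to1$ as $t\to\infty$. Write $g_\pm=g(\pm\delta)$. The model that assigns to $(\succ,\prec,\sim,\parallel)$ the probabilities*
$$\big(g_+(1-g_-),\ \ (1-g_+)g_-,\ \ g_+g_-,\ \ (1-g_+)(1-g_-)\big)\tag{1}$$
*is a Pareto model and satisfies all three desiderata.*

For $d\ge3$, MOBT violates monotonicity or veto. Indeed, these two conditions force every linear symmetry of $g$ to preserve the positive orthant (Lemma 8(i)), whereas MOBT is invariant under all rotations about $\mathbf 1$.

**Learning Goal.** A *design* is a simple graph $G$ on $[n]$. Its vertices are trajectories and its edges are the compared pairs. Each pair is shown in both orders, which is redundant for symmetric models. We write $u=(u_1,\dots,u_n)\in(\mathbb R^d)^n$ for the utilities and impose no structure on them.

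**Definition 2 (Matching and Equivalence).** Let $f'$ have dimension $d'$ and let $v\in(\mathbb R^{d'})^n$. The pair $(f',v)$ *matches* $(f,u)$ on $G$ if $g'(v_a-v_b)=g(u_a-u_b)$ for all ordered adjacent pairs $(a,b)$. It is *equivalent* to $(f,u)$ if $d'=d$ and there are a scaled permutation $A$ and a vector $c$ such that
$$v_a=Au_a+c\quad\text{for all }a,\qquad g'(A\delta)=g(\delta)\quad\text{for all }\delta.$$

Pairs that induce the same label distributions match. Equivalent pairs differ only in the labels, units, and origins of the objectives, so they have the same Pareto order. When $f'=f$, the matrix $A$ lies in $\mathrm{Sym}(g):=\{A:g\circ A=g\}$, which has at most one element per permutation of the objectives (Lemma 8).

## 3 Identifiability for Any Number of Objectives

We first give designs on which matching implies equivalence, and show that they are close to minimal. We then remove all parametric knowledge of the model, and finally turn to policies. Throughout, $d\ge2$.

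### 3.1 Identifying Designs

A *$p$-parameter family* is a collection $(f_\vartheta)_{\vartheta\in\Theta}$ of Pareto models of one dimension, where $\Theta\subseteq\mathbb R^p$ is open and $g_\vartheta(\delta)$ is jointly analytic in $(\vartheta,\delta)$. Gaussian noise with unknown covariance and tolerances is an example. The case $p=0$ is a single model.

**Theorem 1 (Identifying Designs).** *Let $f$ be a Pareto model of dimension $d$, and let $(f_\vartheta)$ be a $p$-parameter family of dimension $d'\le d$. Suppose that one of the following holds.*

- *(i) The first $2d-1+p$ trajectories are all compared with one another, and each further trajectory is compared with at least $d+p$ earlier ones.*
- *(ii) The vertex connectivity of $G$ is at least $30\,d\log(2d)+p+1$.*
- *(iii) $G$ is built by adding uniformly random new pairs until its minimum degree is $d+p$.*

*Then, for almost every $u\in(\mathbb R^d)^n$, every pair $(f_\vartheta,v)$ that matches $(f,u)$ on $G$ is equivalent to it. In case (iii), this holds with probability tending to one as $n\to\infty$, for fixed $d$ and $p$.*

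The conclusion is global, since $v$ need not be close to $u$. It also identifies the number of objectives, since no candidate with $d'<d$ matches. The designs are non-adaptive, and no lotteries or synthetic queries are needed. Finally, almost every $u$ in an arbitrarily small ball is covered, so the expert need never face the large differences that appear in the veto condition.

Those large differences are used only in the proof. We assign a spanning tree of comparisons to each objective and separate the utilities by rapidly growing scales. By the veto condition, each selected comparison is then controlled by its own objective. A topological argument shows that the selected probabilities fill an open set, so their Jacobian is not identically zero. Analyticity carries this to almost every $u$, which gives local identification. If local identification survives the removal of any one trajectory, every competing explanation must be an affine image of the true one.

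### 3.2 The Intrinsic Limit

We say that $u$ is *ambiguous* for $f$ on $G$ if some $(f,v)$ induces the same label distributions on $G$ without being equivalent to $(f,u)$. A *cut* is the set of edges between two non-empty complementary sets of vertices.

**Theorem 2 (Lower Bounds).** *Let $G$ be a design on $n\ge2$ trajectories.*

- *(a) Let $f$ be any symmetric Pareto model whose four probabilities are analytic. If $G$ has fewer than $d(n-1)/3$ edges, or a cut with fewer than $d/3$ edges, then almost every $u$ is ambiguous.*
- *(b) Let $f$ be the model (1) with $g(\delta)=\prod_i\sigma(\delta_i)^{\gamma_i}$, where the $\gamma_i>0$ are distinct and $\sum_i\gamma_i<1$. If $G$ has at most $(d-1)(n-1)$ edges, or a cut with at most $d-1$ edges, then almost every $u$ is ambiguous.*

The model in (b) satisfies all the desiderata, and it shows that Theorem 1 is tight for $p=0$.

- Every design on $n\le2d-2$ trajectories has at most $(d-1)(n-1)$ edges. Hence $2d-1$ is the exact threshold for the class.
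- The smallest designs of type (i) have $dn-2d+1$ edges, and more than $(d-1)(n-1)$ are necessary.
- The random process in (iii) cannot be stopped even one step earlier, because a vertex of degree $d-1$ defines a cut.
- The connectivity in (ii) is optimal up to a factor $O(\log d)$.

There is thus an intrinsic limit, but it grows with the design. When all pairs among $n$ trajectories are compared, every model in (a) identifies $d$ objectives if $d\le(n+1)/2$, and none does if $d>3n/2$.

### 3.3 Unknown Rationality Model

When trajectories are drawn from a sufficiently rich distribution, no parametric family is needed.

**Theorem 3 (Nonparametric Identifiability).** *Let $f$ be a Pareto model of dimension $d$. Let $\tau,\tau'$ be drawn independently from a distribution $\nu$, and assume that the law of $u(\tau)$ has a non-zero absolutely continuous part. Let $f'$ be any Pareto model of dimension $d'\le d$, and let $v$ be any measurable utility. If $(f',v)$ and $(f,u)$ induce the same distribution of labeled pairs, then $d'=d$ and*
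$$v(\tau)=Au(\tau)+c\quad\text{for }\nu\text{-a.e. }\tau,\qquad g'\circ A=g,$$
*for a scaled permutation $A$ and a vector $c$.*

Each objective is therefore determined up to a positive affine transformation, as in scalar expected utility theory. Such transformations commute with expectations. Hence $u$ and $v$ define the same Pareto order on all policies whose trajectory law is absolutely continuous with respect to $\nu$ and whose expected utility is finite.

### 3.4 Recovering the Pareto Front

We now specialize to the linear setting of Drago et al. Let $u(\tau)=M^*\phi(\tau)$, where $M^*\in\mathbb R^{d\times k}$ and $\|\phi(\tau)-\phi(\tau')\|_2\le\Lambda$ for all $\tau,\tau'$. Let $\psi(\pi)$ be the expected feature vector of a policy $\pi$. We call $\pi$ *$\varepsilon$-Pareto optimal* for $M$ if no policy $\pi'$ satisfies $M(\psi(\pi')-\psi(\pi))>\varepsilon\mathbf 1$. A set of policies is an *$\varepsilon$-cover* for $M$ if, for every $\pi$, it contains some $\hat\pi$ with $M\psi(\hat\pi)\ge M\psi(\pi)-\varepsilon\mathbf 1$.

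**Theorem 4 (Whole-Front Guarantee).** *Let $f$ be a known Pareto model. Let $G$ satisfy (i) or (ii) of Theorem 1 with $p=0$, on $k+1$ trajectories with affinely independent features. Draw $N$ i.i.d. labeled pairs from a distribution whose support is the set of ordered edges of $G$. Let $\widehat M$ maximize the likelihood over a compact set $\mathcal M$.*

*For almost every $M^*\in\mathcal M$, there is a constant $C$, independent of $N$ and of $\rho\in(0,1)$, such that with probability at least $1-\rho$,*
$$\min_{A\in\mathrm{Sym}(g)}\|A\widehat M-M^*\|_F\le r_N:=C\sqrt{\frac{\log(2/\rho)}{N}}.$$
*On this event, every $0$-Pareto optimal policy for $\widehat M$ is $\Lambda r_N$-Pareto optimal for $M^*$, and every $0$-cover for $\widehat M$ is a $\Lambda r_N$-cover for $M^*$.*

Such a design exists whenever the features affinely span $\mathbb R^k$ and $k\ge2d-2$. The last conclusion says that no part of the true front is missed. By contrast, the end-to-end guarantee of Drago et al. for MOBT is one-sided and concerns $d\in\{2,3\}$.

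## 4 Discussion and Open Challenges

**Assumptions.** Veto cannot be dropped, since $g(\delta)=\sigma(\mathbf 1^\top\delta)$ reveals only the sum of the objectives. Analyticity cannot be weakened to smoothness either. Take $g(\delta)=\sigma(\sum_i\chi(\delta_i))$, where $\chi$ is smooth, increasing, bounded above, and equal to the identity on $(-\infty,R]$. This function satisfies monotonicity and veto, but on $[-R,R]^d$ it again reveals only the sum.

**Genericity and Computation.** Theorems 1 and 4 exclude a null set, which may contain structured rewards. The constant $C$ depends on the instance, and we do not bound it. We also make no claim about the cost of maximizing the likelihood.

**General Designs.** We do not know whether the logarithm in Theorem 1(ii) is needed. The counts in Theorem 2 suggest that an exact criterion should involve edge-disjoint spanning trees.

## Appendix A: Extended Related Works

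**Learning with Incomparability.** The closest work is Drago et al. (2026), from which we take the setting and the desiderata. Their identifiability theorem concerns MOBT with known linear features. Benavoli et al. (2023) fit Gaussian-process multi-utility models to set-valued choices. Flanigan and Si (2026) learn from reports of indifference and conflict when the priorities are known features. The term "veto" comes from multicriteria decision aiding (Roy, 1996).

**Identifiable Representations.** Zimmermann et al. (2021) and Matthes et al. (2023) identify latent factors from a continuum of pairs, and obtain permutation identifiability for distances of $\ell_p$ type. Theorem 3 has a similar form, but assumes no additivity across coordinates and no regularity of $v$. Paying for unknown parameters with additional generic experiments is in the spirit of Sontag (2002).

**Graph Rigidity.** We treat comparison probabilities as the analogue of edge lengths in a framework (Asimow and Roth, 1978). Non-Euclidean global rigidity has been studied for analytic normed planes (Dewar et al., 2022), $\ell_p$ distances (Sugiyama and Tanigawa, 2024), and polynomial measurements (Cruickshank et al., 2023). These results do not apply to Pareto models, but we adapt five ideas from the field:

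- one spanning tree per coordinate, from polyhedral norms (Kitson, 2015), in Lemma 1;
- random vertex exposure and the removal of simplicial vertices (Villányi, 2023), in Lemma 4;
- the closure-and-expansion argument for random graphs (Lew et al., 2022), in Lemma 5;
- the principle that vertex-redundant rigidity implies global rigidity (Tanigawa, 2015), in Lemma 6;
- the parity argument for non-uniqueness (Hendrickson, 1992), in Theorem 2(b).

The main new ingredients are the certificate of Lemma 1, which works for all Pareto models at once, and inequality (2). The latter gives near-linear connectivity, whereas the Euclidean threshold is $d(d+1)$ (Villányi, 2023).

## Appendix B: Omitted Proofs

The standard facts (F1)–(F6) and Lemma 8 are stated in Appendix C. Until the end of Section B.3, we fix a Pareto model of dimension $d\ge2$ and set $m:=2d-2$.

### B.1 Rigid Designs

A *flex* of $G$ at $u$ is a vector $\xi\in(\mathbb R^d)^n$ such that
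$$\nabla g(u_a-u_b)^\top(\xi_a-\xi_b)=0\quad\text{for all ordered adjacent pairs }(a,b).$$
Constant vectors $\xi_1=\dots=\xi_n$ are always flexes. We call $G$ *rigid* if, at some $u$, there are no others. By (F1), this then holds at almost every $u$.

An *arc* $a\to b$ is an ordered adjacent pair, with tail $a$ and head $b$. A *certificate* for $G$ is a list of arcs $e_1,\dots,e_D$, with $D=d(n-1)$, each carrying a color in $[d]$, such that:

- **(C1)** the arcs of each color form a spanning tree, ignoring directions;
- **(C2)** no arc listed before $e_s$, of any color, goes from $X_s$ to $Y_s$. Here $X_s$ and $Y_s$ are the components of the tail and of the head of $e_s$ in the forest of earlier arcs with the color of $e_s$.

**Lemma 1 (Certificates).** *A design with a certificate is rigid.*

*Proof.* For $e_s=(a\to b)$ of color $j$, put $z_s:=u_{b,j}-u_{a,j}$. By (C1), $z\in\mathbb R^D$ is a linear coordinate system on utilities modulo translation. Define $H_s(z):=g(u_a-u_b)$.

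We choose intervals $[\alpha_s,\beta_s]$ recursively. Set
$$\alpha_s:=1+\sum_{t<s}\beta_t,\qquad \varepsilon_s:=\tfrac12\,g(-\alpha_s\mathbf 1)>0.$$
By veto, there is $\beta_s>\alpha_s$ such that $g(\delta)\le\varepsilon_s$ whenever $\min_i\delta_i\le-\beta_s$. Consider the box $\prod_s[\alpha_s,\beta_s]$. On its face $z_r=\beta_r$, we have $H_r\le\varepsilon_r$.

We claim that $H_r\ge2\varepsilon_r$ on the face $z_r=\alpha_r$. Let $e_r=(a\to b)$. By monotonicity, it suffices to show that $u_{a,j}-u_{b,j}\ge-\alpha_r$ for every $j$. This difference is a signed sum of the $z_t$ along the path of color $j$ between $a$ and $b$. Let $e_s$ be the latest arc on that path.

- If $s<r$, the absolute value of the sum is at most $\sum_{t<r}\beta_t<\alpha_r$.
- If $s=r$, the path is $e_r$ itself and the sum is $-\alpha_r$.
- If $s>r$, one of $a,b$ lies in $X_s$ and the other in $Y_s$. By (C2), $a\in Y_s$ and $b\in X_s$. So $z_s$ has a positive sign, and the sum is at least $\alpha_s-\sum_{t<s}\beta_t>0$.

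This proves the claim. By (F4), the image of $H$ contains $\prod_s[\varepsilon_s,2\varepsilon_s]$. By (F2), the Jacobian of $H$ is invertible somewhere. At that point, every flex vanishes modulo translation. ∎

**Lemma 2 (Two Rigid Designs).** *The complete graph $K_m$ and the complete bipartite graph $K_{m,m}$ are rigid.*

*Proof.* We treat both graphs together. Let $r=1$ for $K_m$ and $r=2$ for $K_{m,m}$. Number the vertices $1,\dots,rm$, so that for $r=2$ the two sides are the odd and the even numbers. Split them into consecutive blocks of size $r$, named in order
$$L_1,\dots,L_{d-1},R_{d-1},\dots,R_1.$$
Each vertex has exactly one neighbor in every other block. Write $L_{\ge j}=\bigcup_{i\ge j}L_i$, and similarly for the other unions. For $j<d$, put
$$U_j:=L_{\ge j}\cup R_{<j},\qquad V_j:=L_{<j}\cup R_{\ge j}.$$
For $j=1,\dots,d-1$ in turn, list the following arcs with color $j$:

1. if $r=2$, the arc from the smaller to the larger vertex of $L_j$, and likewise for $R_j$;
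2. for each $y\in V_j\setminus R_j$, in increasing order, the arc from $y$ to its neighbor in $R_j$;
3. for each $x\in U_j\setminus L_j$, in decreasing order, the arc to $x$ from its neighbor in $L_j$;
4. one arc from $L_j$ to $R_j$.

Finally, list the arcs $t+1\to t$, for $t=1,\dots,rm-1$, with color $d$. Condition (C1) is immediate.

To check (C2), note that every arc of color less than $d$ is *increasing*: its head is larger than its tail. Moreover, an arc of color $i<d$ has its tail in $L_i\cup V_i$ and its head in $U_i\cup R_i$. Hence, for $j<d$:

$(*)$ no arc of color less than $j$ has its tail in $L_{\ge j}$ or its head in $R_{\ge j}$.

In step 1, (C2) follows from $(*)$. In step 2, the component of the tail is $\{y\}$, and that of the head consists of $R_j$ and vertices smaller than $y$. Earlier arcs out of $y$ are increasing and have color less than $j$, so none enters this component. Step 3 is symmetric.

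In step 4, the two components are $U_j$ and $V_j$, and no earlier arc of color $j$ joins them. An increasing arc from $U_j$ to $V_j$ has its tail in $L_{\ge j}$, which $(*)$ excludes for earlier colors.

For color $d$, the components are $\{t+1\}$ and $\{1,\dots,t\}$, and all earlier arcs out of $t+1$ are increasing. Lemma 1 now applies. ∎

**Lemma 3 (Spanning Gradients).** *For almost every $(\delta_1,\dots,\delta_{d-1})$, the vectors $\nabla g(\pm\delta_i)$ span $\mathbb R^d$.*

*Proof.* The graph $K_m$ has $(d-1)(m-1)$ edges, and at some $u$ its flex equations have rank $d(m-1)$. So some edge contributes two independent equations. Thus $\nabla g(\delta_1)$ and $\nabla g(-\delta_1)$ are independent for some $\delta_1$. By Lemma 8(ii), we can complete them to a basis with gradients $\nabla g(\delta_2),\dots,\nabla g(\delta_{d-1})$. We conclude by (F1). ∎

Call $u$ *generic* if two conditions hold. First, every graph on a subset of the vertices has a flex space of the least possible dimension at $u$. Second, the conclusion of Lemma 3 holds for the differences between each vertex and any $d-1$ others. Almost every $u$ is generic. At a generic $u$, we have the following rule.

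**Extension rule.** *If a flex takes the same value on $d-1$ neighbors of a vertex, it takes that value on the vertex.*

In particular, $K_s$ and $K_{m,s}$ are rigid for every $s\ge m$.

### B.2 Highly Connected and Random Designs

**Lemma 4 (Connectivity).** *If $G$ is $\kappa$-connected with $\kappa\ge30\,d\log(2d)$, then $G$ is rigid.*

*Proof.* We use induction on $n$. Fix generic utilities for the vertices of $G$ and for $m$ spare vertices.

**Reduction.** Put two vertices in the same *class* if every flex of $G$ takes the same value on both. Adding edges within classes does not change the flexes, so we may assume that the classes are cliques. If $G$ is complete, it is rigid. Otherwise, $n\ge\kappa+2$.

Suppose that the neighborhood $N(x)$ of some vertex $x$ lies in one class. Then every path through $x$ can be shortcut, so $G-x$ is $\kappa$-connected. It is rigid by induction, and $G$ is rigid by the extension rule.

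It remains to rule out the case in which every $x$ has two neighbors $a_x,b_x$ in different classes.

**Adding One Vertex.** For $X\subseteq[n]$, let $W(X)$ be the flex space of the induced graph $G[X]$, and let $\varphi(X):=\dim W(X)$. For $x\notin X$, define
$$S:=N(x)\cap X,\qquad w:=\dim W(X)|_S-d,\qquad \Delta:=\varphi(X\cup\{x\})-\varphi(X),$$
where $W(X)|_S$ is the space of restrictions to $S$. We always have $\Delta\le d$. We claim that
$$\Delta\le-w/m\qquad\text{if }|S|\ge m.\tag{2}$$

By the extension rule, the restriction map $W(X\cup\{x\})\to W(X)$ is injective. Hence the flexes that extend to $x$ form a subspace of codimension $-\Delta$. Now join each of the $m$ spare vertices to all of $S$. By genericity, each of them also defines a subspace of codimension $-\Delta$.

A flex in the intersection of these $m$ subspaces extends to all the spare vertices. Since $K_{m,|S|}$ is rigid, it is constant on $S$. The flexes that are constant on $S$ have codimension $w$ in $W(X)$. Therefore $w\le-m\Delta$, which is (2).

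**Averaging.** Let $X$ contain each vertex independently with probability $s$, and put $h(s):=\mathbb E\varphi(X)/n\in[0,d]$. Let $S_x,w_x,\Delta_x$ be the quantities above for the set $X\setminus\{x\}$ and the vertex $x$. Differentiating the polynomial $h$ gives
$$h'(s)=\frac1n\sum_x\mathbb E\Delta_x.$$
Note that $\kappa\ge41d\ge8m$ and that every degree is at least $\kappa$. For $s\ge1/4$, the Chernoff bound gives $\Pr(|S_x|<m)\le q:=e^{-\kappa/32}$.

Choose $\varphi(X)$ scalar coordinates that are linearly independent on $W(X)$. Each belongs to a vertex, and this vertex lies in at least $\kappa$ of the sets $S_x$. Since $W(X)|_{S_x}\subseteq W(X\setminus\{x\})|_{S_x}$, we obtain
$$\sum_x(w_x+d)\ge\kappa\,\varphi(X).\tag{3}$$

If $|S_x|<m$, then both $\Delta_x$ and $w_x/m$ are at most $d$. So (2) gives $\Delta_x\le-w_x/m+2d\,\mathbb 1\{|S_x|<m\}$ in all cases. Combining this with (3),
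$$h'(s)\le-\frac\kappa m\,h(s)+\frac dm+2dq\qquad\text{for }s\ge\tfrac14.$$
Integrating this differential inequality over $[1/4,1/2]$ yields
$$h(1/2)\le d\,e^{-\kappa/(8d)}+\frac d\kappa+\frac{dq}{4}.$$

On $[1/2,1]$ we use the neighbors $a_x,b_x$. If both lie in $X$, then $w_x\ge1$, because some flex of $G$ separates them. If also $|S_x|\ge m$, then (2) gives $\Delta_x\le-1$, since $\Delta_x$ is an integer. Hence
$$\Delta_x\le-\mathbb 1\{a_x,b_x\in X\}+(d+1)\,\mathbb 1\{|S_x|<m\},$$
and $h'(s)\le-s^2+(d+1)q$. Integrating again,
$$h(1)\le d\,e^{-\kappa/(8d)}+\frac d\kappa+dq-\frac7{24}\le d(2d)^{-15/4}+\frac1{41}+d\,e^{-41d/32}-\frac7{24}.$$
For $d\ge2$, the three positive terms are at most $0.02$, $0.03$, and $0.16$. Thus $h(1)<0$, a contradiction. ∎

**Lemma 5 (Random Designs).** *Let $G$ be the random design of Theorem 1(iii). With probability tending to one, $G-T$ is rigid for every set $T$ of at most $p+1$ vertices.*

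*Proof.* We use two properties of the random graph process stopped at minimum degree $d+p$. Both hold with probability tending to one (Lew et al., 2022, Section 2 and Proposition 2.3).

- The graph has $(1/2+o(1))\,n\log n$ edges.
- Every set $B$ with $1\le|B|\le n/2$ contains a vertex with at least $d+p$ neighbors outside $B$.

Fix a generic $u$ and a set $T$. At any time in the process, call a pair outside $T$ *informative* if adding it would shrink the flex space of the current graph minus $T$. The set of informative pairs only decreases, and at most $dn$ steps can add one.

Let $\eta:=1/(24d^2)$. While there are at least $\eta n^2$ informative pairs, each step adds one with conditional probability at least $2\eta$. By the Chernoff bound, fewer than $\eta n^2$ remain after $\lceil dn/\eta\rceil$ steps, except with probability at most $e^{-dn/4}$. By a union bound and the first property, we may assume that this holds in $G$ for every $T$.

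For large $n$, a uniformly random set of $m+1$ vertices outside $T$ contains an informative pair with probability at most $\binom{m+1}{2}\cdot3\eta\le1/4$. By averaging, there is a set $K$ of $m$ vertices such that $K\cup\{x\}$ contains no informative pair for at least three quarters of the remaining vertices $x\notin T$.

Every flex of $G-T$ satisfies the equations of all non-informative pairs. Since $K_{m+1}$ is rigid, it is constant on each such set $K\cup\{x\}$. Let $S$ be the set of all vertices outside $T$ at which every flex takes its value on $K$, and let $B:=[n]\setminus(S\cup T)$. Then $|B|\le n/4$.

If $B$ were non-empty, the second property would give a vertex of $B$ with at least $d-1$ neighbors in $S$. The extension rule would place this vertex in $S$. Hence $B$ is empty and $G-T$ is rigid. ∎

### B.3 From Rigidity to Identification

**Lemma 6 (One Competing Model).** *Let $n\ge3$, and let $G-x$ be rigid for every vertex $x$. Let $f'$ be a Pareto model of dimension $d'\le d$. For almost every $u$, every $(f',v)$ that matches $(f,u)$ on $G$ is equivalent to it.*

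*Proof.* The graph $G$ is itself rigid, and in particular connected. Translate so that $u_n=0$ and $v_n=0$, and let $D=d(n-1)$. Let $F(u)$ and $F'(v)$ be the vectors of weak-preference probabilities on all arcs, so that matching means $F'(v)=F(u)$. By rigidity, there is a projection $P$ onto $D$ coordinates such that the Jacobian determinant of $PF$ is not identically zero.

**Reduction to Analytic Branches.** If $d'<d$, the image of $PF'$ is null. By (F3), almost every $u$ then has no match. So let $d'=d$. By (F2) and (F3), for almost every $u$, each matching $v$ is a regular point of $PF'$.

Cover the regular points by countably many open sets $O$ on which $PF'$ has an analytic inverse. Each matching $v$ then equals $\Phi(u)$ for one of the maps $\Phi=(PF'|_O)^{-1}\circ PF$. Cover the domain of each such map by countably many open boxes.

If $F'\circ\Phi-F$ is not identically zero on a box, its zeros there form a null set by (F1), and we discard them. It therefore suffices to consider an analytic map $\Phi$ with $F'\circ\Phi=F$ on a whole box.

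**Each Branch Is Affine.** Write $J$ for the Jacobian. At a generic $u$ in the box, $JF(u)=JF'(\Phi(u))\,J\Phi(u)$ is injective, so $J\Phi(u)$ is invertible.

For a vertex $x$, let $E_x$ be the $d$-dimensional space of vectors $\xi$ with $\xi_n=0$ that are constant outside $x$. Let $F_x$ and $F'_x$ retain only the arcs of $G-x$. Since $G-x$ is rigid, $\ker JF_x(u)=E_x$. By the chain rule, $J\Phi(u)$ maps this kernel onto $\ker JF'_x(\Phi(u))$. The latter contains $E_x$, because $F'_x$ depends only on differences outside $x$. Comparing dimensions gives
$$J\Phi(u)\,E_x=E_x\qquad\text{for every }x.$$

For $x<n$, this says that $J\Phi(u)$ is block diagonal, with one $d\times d$ block per vertex. For $x=n$, it says that all blocks are equal. By continuity, both statements hold throughout the box.

The first statement shows that $\Phi_a$ depends only on $u_a$. The second gives $J\Phi_a(u_a)=J\Phi_b(u_b)$, where $u_a$ and $u_b$ vary independently. Since there are at least two blocks, they all equal a constant invertible matrix $A$. Thus $\Phi_a(u)=Au_a+c_a$, with $c_n=0$.

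**The Offsets Vanish.** For an edge $\{a,b\}$, the two arcs give
$$g'(A\delta+c_a-c_b)=g(\delta)\qquad\text{and}\qquad g'(A\delta+c_b-c_a)=g(\delta).$$
Each identity holds on an open set of $\delta$, hence everywhere by analyticity. So $2(c_a-c_b)$ is a period of $g'$, and Lemma 8(ii) gives $c_a=c_b$. Since $G$ is connected, all offsets vanish. Therefore $g'\circ A=g$, and $A$ is a scaled permutation by Lemma 8(iii). ∎

**Lemma 7 (A Family of Competing Models).** *Let $n\ge p+3$, and let $G-T$ be rigid whenever $|T|\le p+1$. Then the conclusion of Theorem 1 holds for $G$.*

*Proof.* The triples $(u,\vartheta,v)$ such that $(f_\vartheta,v)$ matches $(f,u)$ form an analytic set. By (F6), it is a countable union of manifolds, on each of which the projection to $\vartheta$ has constant rank. By (F2), almost every $u$ is a regular value of the projection to $u$ on all of them. Take such a $u$ that also satisfies the conclusion of Lemma 6 for $G$ and $f'=f$.

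Let $z=(u,\vartheta,v)$ lie on one of these manifolds. Near $z$, the points with the same value of $\vartheta$ form a submanifold $Z$ of codimension at most $p$. Hence the projection of the tangent space $T_zZ$ to $(\mathbb R^d)^n$ has codimension at most $p$. Complete it to the whole space with at most $p$ coordinate vectors, and let $T$ be the set of vertices to which they belong.

The projection of $Z$ to $(u_a)_{a\notin T}$ is then a submersion at $z$. So the single model $f_\vartheta$ provides a match on $G-T$ for an open set of utilities. Lemma 6, applied to $G-T$, shows that $d'=d$ and $g_\vartheta\circ A_0=g$ for a scaled permutation $A_0$.

It follows that $(f,(A_0^{-1}v_a)_a)$ matches $(f,u)$ on $G$. By the choice of $u$, it is equivalent to $(f,u)$, and hence so is $(f_\vartheta,v)$. ∎

**Proof of Theorem 1.** We verify the hypothesis of Lemma 7. Let $|T|\le p+1$.

In case (i), at least $m$ of the initial trajectories remain in $G-T$, and they form a rigid complete graph. Each later vertex keeps at least $d-1$ earlier neighbors, so the extension rule shows that $G-T$ is rigid. In case (ii), Lemma 4 applies to $G-T$. Case (iii) is Lemma 5. ∎

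### B.4 Remaining Proofs

**Proof of Proposition 1.** The weak-preference probability of (1) is $g$, so it is a Pareto model. It is symmetric by construction.

At the origin, $g_+=g_->1/2$, so $\sim$ is the unique most likely label. Along $\mathbf 1$, we have $(g_+,g_-)\to(1,0)$, and symmetrically along $-\mathbf 1$. Along any other sign vector, veto gives $(g_+,g_-)\to(0,0)$. This proves compliance in the limits.

Let $\delta\ge0$ and $\delta\ne0$. If $g_+=g_-$, then $t\mapsto g(t\delta)$ is constant on $[-1,1]$ by monotonicity. It is then constant on $\mathbb R$ by analyticity, contradicting veto. Thus $g_-<g_+\le1$, and $g_+\ge g(0)>1/2$. Consequently,
$$f(\succ\mid\delta)-f(\prec\mid\delta)=g_+-g_->0,\qquad f(\succ\mid\delta)-f(\parallel\mid\delta)=(2g_+-1)(1-g_-)>0.$$
The case $\delta\le0$ follows by symmetry. ∎

**Proof of Theorem 2.** (a) Fix $u_n=0$. The label distributions form an analytic map from $\mathbb R^{d(n-1)}$ with three coordinates per edge. Suppose that there are fewer than $d(n-1)/3$ edges. By (F1) and the constant rank theorem, almost every $u$ lies on a fiber of positive dimension. Only finitely many points of that fiber are equivalent to $u$, because $\mathrm{Sym}(g)$ is finite.

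For a cut, translate one side by $x\in\mathbb R^d$. Only the edges of the cut are affected. Apply the same argument to the variable $x$, and conclude by Fubini's theorem.

(b) We first show that $\mathrm{Sym}(g)$ is trivial. Set $\delta_j=0$ and let the other coordinates tend to $+\infty$. Then $g(\delta)\to2^{-\gamma_j}$. Since the $\gamma_j$ are distinct, a symmetry cannot permute coordinates, and it is the identity by Lemma 8(iv). So $(f,v)$ is equivalent to $(f,u)$ only if $v$ is a translate of $u$.

Next, $\log g(\pm\delta)=\pm\ell(\delta)-e(\delta)$, where
$$\ell(\delta)=\tfrac12\sum_i\gamma_i\delta_i,\qquad e(\delta)=\sum_i\gamma_i\log\big(2\cosh(\delta_i/2)\big).$$
The function $\ell$ is linear, while $e$ is even, positive, and tends to infinity with $\|\delta\|$. Together they determine the label distribution.

If $G$ is disconnected, we may translate one component freely. So let $G$ be connected, with at most $(d-1)(n-1)$ edges, and fix $u_n=0$. Let $H(u)$ list the values $\ell(u_a)$ for $a<n$ and the values $e(u_a-u_b)$ on the edges, padded with zeros to length $D=d(n-1)$. Then $H:\mathbb R^D\to\mathbb R^D$ determines all label distributions. It is analytic, it is proper because $G$ is connected, and it is not surjective because $e>0$.

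We claim that, for any such map, almost every $u$ shares its value with another point. If the Jacobian determinant vanishes identically, this follows from (F1) and the constant rank theorem. Otherwise, $H(u)$ is a regular value for almost every $u$, by (F2) and (F3). By (F5), it has an even number of preimages, hence at least two.

For a cut with between $1$ and $d-1$ edges, translate one side by $x$. Apply the same claim to the map that lists $\ell(x)$ and the values of $e$ on the cut, padded to length $d$. Fubini's theorem concludes the proof. ∎

**Proof of Theorem 3.** Choose a Borel set of positive probability on which the law of $u(\tau)$ is absolutely continuous. Let $\nu_0$ be $\nu$ conditioned on $u(\tau)$ lying in this set.

Draw $2d$ independent trajectories from $\nu_0$. Almost surely, $(f',v)$ matches $(f,u)$ on their complete graph. Their utilities also almost surely avoid the null set of Theorem 1(i) for the single competitor $f'$. Hence $d'=d$, and on these trajectories $v=Au+c$, where $A$ is a scaled permutation with $g'\circ A=g$.

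The first $2d-1\ge d+1$ utilities almost surely span $\mathbb R^d$ affinely, so they determine $A$ and $c$. By Fubini's theorem, we can fix these trajectories so that $v(\tau')=Au(\tau')+c$ for $\nu_0$-a.e. $\tau'$.

For $\nu$-a.e. $\tau$, the two models agree on $(\tau,\tau')$ for $\nu_0$-a.e. $\tau'$. Therefore
$$g'\big(v(\tau)-c-Ay\big)=g\big(u(\tau)-y\big)=g'\big(Au(\tau)-Ay\big)$$
for a set of $y$ of positive measure, and so for all $y$ by (F1). Thus $v(\tau)-c-Au(\tau)$ is a period of $g'$, and it vanishes by Lemma 8(ii). ∎

**Proof of Theorem 4.** By affine independence, $M\mapsto(M\phi(\tau_a))_a$ is a linear bijection onto the utilities modulo translation. Let $F(M)$ list the weak-preference probabilities on the arcs of $G$.

For almost every $M^*$, Theorem 1 shows that the fiber $F^{-1}(F(M^*))$ is the finite set $\mathrm{Sym}(g)M^*$. Rigidity shows that $JF(M^*)$ is injective. Since $F(AM)=F(M)$ for $A\in\mathrm{Sym}(g)$, the Jacobian is injective at every point of the fiber. A first-order expansion near these points, and compactness away from them, give a constant $C_1$ such that
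$$\min_{A\in\mathrm{Sym}(g)}\|AM-M^*\|_F\le C_1\|F(M)-F(M^*)\|_1\qquad\text{for all }M\in\mathcal M.\tag{4}$$

Let $P_M$ be the law of one labeled pair, $P_N$ the empirical law, and $p_{\min}$ the least positive probability under $P_{M^*}$. By the optimality of $\widehat M$, and since the KL divergence is at most the $\chi^2$ divergence,
$$\mathrm{KL}(P_N\|P_{\widehat M})\le\mathrm{KL}(P_N\|P_{M^*})\le\|P_N-P_{M^*}\|_1^2/p_{\min}.$$
Pinsker's inequality and the triangle inequality then give
$$\|P_{\widehat M}-P_{M^*}\|_1\le\big(1+\sqrt{2/p_{\min}}\big)\,\|P_N-P_{M^*}\|_1.$$
The sample space is finite, so Hoeffding's inequality bounds the right-hand side by a constant times $\sqrt{\log(2/\rho)/N}$, with probability at least $1-\rho$. Every arc has positive probability, so the same bound holds for $\|F(\widehat M)-F(M^*)\|_1$, with another constant. Inequality (4) gives the first claim.

Let $A$ attain the minimum. For all policies, $\|\psi(\pi')-\psi(\pi)\|_2\le\Lambda$, and hence
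$$\big\|(A\widehat M-M^*)(\psi(\pi')-\psi(\pi))\big\|_\infty\le\Lambda r_N.$$
The matrices $A\widehat M$ and $\widehat M$ define the same weak and strict dominance relations. An improvement by more than $\Lambda r_N$ in every objective under $M^*$ is therefore a strict improvement under $\widehat M$. Conversely, weak dominance under $\widehat M$ implies dominance up to $\Lambda r_N$ under $M^*$. These are the two remaining claims. ∎

## Appendix C: Auxiliary Lemmas

We use the following standard facts.

- **(F1)** A non-zero analytic function on a connected open set has a null zero set. In particular, an analytic matrix function has its maximal rank on an open set of full measure.
- **(F2)** *Sard's theorem.* The critical values of a smooth map form a null set.
- **(F3)** If $H:\mathbb R^D\to\mathbb R^D$ is analytic and its Jacobian determinant is not identically zero, then preimages of null sets are null. This follows from (F1) and the inverse function theorem.
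- **(F4)** *Poincaré–Miranda theorem* (see Kulpa, 1997). Let $H:\prod_s[\alpha_s,\beta_s]\to\mathbb R^D$ be continuous. If, for each $s$, $H_s\ge y_s$ on the face $z_s=\alpha_s$ and $H_s\le y_s$ on the face $z_s=\beta_s$, then $H$ takes the value $y$.
- **(F5)** *Degree modulo two.* If a smooth proper map $\mathbb R^D\to\mathbb R^D$ is not surjective, then every regular value has a finite, even number of preimages.
- **(F6)** *Stratification* (see Bierstone and Milman, 1988). A real-analytic set is a countable union of analytic submanifolds. They can be chosen so that a given analytic map has constant rank on each.

**Lemma 8 (Properties of Pareto Models).** *Let $g$ and $g'$ come from Pareto models of dimension $d$.*

- *(i) $\inf_{t>0}g(t\delta)>0$ if and only if $\delta\ge0$.*
- *(ii) $g$ has no non-zero period, and its gradients span $\mathbb R^d$.*
- *(iii) If $g'\circ A=g$ for a $d\times d$ matrix $A$, then $A$ is a scaled permutation.*
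- *(iv) $\mathrm{Sym}(g)$ has at most one element for each permutation.*

*Proof.* (i) If $\delta\ge0$, monotonicity gives $g(t\delta)\ge g(0)>0$. Otherwise, veto gives $g(t\delta)\to0$.

(ii) A period $z$ satisfies $g(jz)=g(0)$ for all integers $j$. By veto, $z=0$. A vector orthogonal to all gradients is a period, so it is zero too.

(iii) By (i), $A\delta\ge0$ if and only if $\delta\ge0$. In particular, $A\delta=0$ forces both $\delta\ge0$ and $-\delta\ge0$, so $A$ is invertible. It maps the orthant onto itself and therefore permutes its extreme rays.

(iv) Two symmetries with the same permutation differ by a positive diagonal symmetry $B$. Suppose that $B_{ii}\ne1$. After replacing $B$ by its inverse if necessary, $B_{ii}>1$. Let $\mathbf e_i$ be the $i$-th basis vector. Then $g(-B_{ii}^{\,j}\mathbf e_i)=g(-\mathbf e_i)>0$ for all $j\ge1$, contradicting veto. ∎
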